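# Loss Selection under Exact Covariate Balancing: Sharp Bounds for Generalized Riesz Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Riesz regression lets the analyst choose a Bregman divergence, and Kato (2026) states that this choice has no effect on the final estimator under exact balancing. We show that the statement fails for nonlinear links and determine the worst-case size of the failure. We consider average treatment effect estimation with $p$ balanced functions, a correct linear outcome model, and homoskedastic Gaussian errors. Every fixed loss then gives a standard normal test statistic, and we study the expected largest absolute statistic over a class of losses.

When the weight magnitudes lie between one and a fixed constant $M\ge5$, the worst case over designs has order $\min\{\sqrt p,\kappa^{1/4}\}$ for losses with curvature ratio at most $\kappa$. It has order $\sqrt{\min\{p,\Omega\}}$ for Basu's power divergences with exponent at most $\Omega\ge1$. The second lower bound comes from a design in which one scalar exponent steers the weights through exponentially many sign patterns. For all losses and no upper bound on the weights, the worst-case order is $\sqrt{p\log n}$ for fixed $p\ge6$ as $n\to\infty$.

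## 1 Introduction

Kato (2026) unifies Riesz regression, entropy balancing, and related methods as Bregman divergence minimization. A convex generator $g$ specifies the loss. With the matching link function and no penalty, the fitted Riesz representer balances the basis functions exactly. The Riesz weighted (RW) estimator is then conditionally unbiased whenever the regression function lies in their span.

Sections 6.1 and 7 of that paper go further. They conclude that, under exact balancing, every loss returns the ordinary least squares (OLS) plug-in estimator. The derivation uses a representer that is linear in the basis. For general balancing weights $a_i$ and OLS residuals $\widehat r_i$, the identity is

$$\widehat\theta^{\rm RW}-\widehat\theta^{\rm OLS}=\frac1n\sum_{i=1}^n a_i\widehat r_i ,$$

and the right-hand side need not vanish under a nonlinear link.

We ask how much of the invariance can be recovered. Under a correct outcome model, two fixed losses with bounded weights give estimates that differ by $O_p(n^{-1/2})$. The harder question is whether this holds uniformly over losses, which is what an analyst needs in order to compare several fits and report one.

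Table 1 gives the answer. For well-conditioned losses and bounded weights, the estimates stay within a constant number of standard errors in expectation, however many functions are balanced. This includes the power divergences between the Kullback–Leibler and squared losses. On the other hand, tuning the single exponent of Basu's power (BP) divergence over its full range can do as much damage, up to a constant, as searching over every convex generator.

**Table 1:** Worst-case order of the expected largest absolute $z$-statistic, under a correct outcome model with Gaussian errors. In the first three rows, $M\ge5$ is fixed and $2\le p\le n$. In the last row, $p\ge6$ is fixed and $n\to\infty$.

| Losses | Weight magnitudes | Order |
|---|---|---|
| BP, exponent in $[0,\Omega]$, $\Omega\ge1$ | $[1,M]$ | $\sqrt{\min\{p,\Omega\}}$ |
| Curvature ratio at most $\kappa$ | $[1,M]$ | $\min\{\sqrt p,\kappa^{1/4}\}$ |
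| All | $[1,M]$ | $\sqrt p$ |
| All | $[1,\infty)$ | $\sqrt{p\log n}$ |

Earlier comparisons of calibration losses, such as Deville & Särndal (1992) and Newey & Smith (2004), hold the losses fixed. We know of no earlier matching bounds that are uniform over these classes. Section 2 gives the setup, Sections 3 and 4 state the bounds, and Section 5 gives their consequences. Appendix A discusses related work, and the remaining appendices contain the proofs.

## 2 Setup

We observe $(X_i,Y_i)_{i=1}^n$, where $X_i=(D_i,Z_i)$ consists of a binary treatment and covariates. The basis $\boldsymbol\phi$ has at most $p$ components, and its span contains $D$ and $1-D$. A *design* consists of $\boldsymbol\phi$ and $X_1,\dots,X_n$. The following assumption holds throughout.

**Assumption 2.1.** *Given the design, $Y_i=\gamma_0(X_i)+\sigma\varepsilon_i$, where $\gamma_0$ lies in the span of $\boldsymbol\phi$, $\sigma>0$ is known, and $\varepsilon\sim\mathcal N(0,I_n)$.*

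The target is the sample average treatment effect $\theta_n:=\frac1n\sum_i\{\gamma_0(1,Z_i)-\gamma_0(0,Z_i)\}$. All lower bounds allow $\gamma_0=0$, in which case $\theta_n$ also equals the population effect.

### 2.1 Exactly Balancing Fits

The true representer is at least $1$ on treated units and at most $-1$ on controls. For $M\in(1,\infty]$, let $\mathcal B_M$ be the set of $a\in\mathbb R^n$ satisfying

$$\sum_i a_i\boldsymbol\phi(X_i)=\sum_i\{\boldsymbol\phi(1,Z_i)-\boldsymbol\phi(0,Z_i)\},\qquad 1\le(2D_i-1)a_i\le M. \tag{1}$$

The magnitudes $|a_i|$ sum to $n$ in each arm, so $\mathcal B_M$ is compact and convex. We consider designs for which it is nonempty.

A *generator* is a continuous function $g$ on $\{|a|\ge1\}$ that is strictly convex on each of the two branches and differentiable on $\{|a|>1\}$. It need not be even. Define

$$a^g:=\arg\min_{a\in\mathcal B_M}\sum_i g(a_i),\qquad \widehat\theta_g:=\frac1n\sum_i a_i^gY_i .$$

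Suppose that $a\in\mathcal B_M$, that all $|a_i|>1$, and that

$$g'(a_i)=\boldsymbol\phi(X_i)^\top\boldsymbol\beta\qquad(i=1,\dots,n) \tag{2}$$

for some $\boldsymbol\beta$. Then $a=a^g$, because every $b\in\mathcal B_M$ satisfies

$$\sum_i\{g(b_i)-g(a_i)\}\ge\boldsymbol\beta^\top\sum_i(b_i-a_i)\boldsymbol\phi(X_i)=0.$$

Exact balance and (2) are the first-order conditions of unpenalized generalized Riesz regression with the matching link. Our upper bounds therefore cover all such fits whose weights satisfy (1). Our lower bounds use only solutions of (2) at which the inequalities in (1) are strict.

### 2.2 The Selection Constant

By exact balance, $\widehat\theta_g-\theta_n=\sigma\langle a^g,\varepsilon\rangle/n$. Hence the $z$-statistic

$$T_g:=\frac{\widehat\theta_g-\theta_n}{\sigma\|a^g\|_2/n}=\frac{\langle a^g,\varepsilon\rangle}{\|a^g\|_2}$$

is standard normal for every fixed $g$. For a class $\mathcal G$ of generators, define the *selection constant*

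$$K_M(\mathcal G):=\mathbb E\sup_{g\in\mathcal G}|T_g|,$$

where the expectation is conditional on the design.

For finite $M$, we have $\sqrt n\le\|a^g\|_2\le M\sqrt n$. The triangle inequality gives

$$\frac{\sigma\{K_M(\mathcal G)-M\}}{\sqrt n}\le\mathbb E\sup_{g,h\in\mathcal G}|\widehat\theta_g-\widehat\theta_h|\le\frac{2M\sigma K_M(\mathcal G)}{\sqrt n}. \tag{3}$$

Thus $K_M$ also measures the spread of the point estimates.

### 2.3 Classes of Losses

**All losses.** The class $\mathcal G^{\rm all}$ contains every generator.

**Bounded curvature ratio.** For $\kappa\ge1$, the class $\mathcal G_\kappa$ contains the generators for which there is $\mu>0$ with

$$\mu\le\frac{g'(a)-g'(b)}{a-b}\le\kappa\mu$$

whenever $a\ne b$ lie in the same open branch. This is a branchwise version of the condition used in the convergence theorems of Kato (2026).

**BP losses.** For $\Omega\ge1$, let $\mathcal G^{\rm BP}_\Omega:=\{g_\omega:0\le\omega\le\Omega\}$. With $x=|a|-1$, these generators are

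$$g_\omega(a):=\frac{x^{1+\omega}-x}{\omega}-x,\qquad g_0(a):=x\log x-x .$$

We assign each class an effective dimension:

$$d(\mathcal G^{\rm all}):=p,\qquad d(\mathcal G_\kappa):=\min\{p,\sqrt\kappa\},\qquad d(\mathcal G_\Omega^{\rm BP}):=\min\{p,\Omega\}.$$

**Notation.** We write $\|v\|_n:=\|v\|_2/\sqrt n$. The letters $c,C$ denote positive absolute constants whose values may change.

## 3 Upper Bounds

**Theorem 3.1 (Bounded weights).** *Let $\mathcal G$ be any of the three classes, and let $M<\infty$. For every design,*

$$K_M(\mathcal G)\le CM\sqrt{d(\mathcal G)} .$$

The bounds $CM\kappa^{1/4}$ and $CM\sqrt\Omega$ involve neither $p$ nor the conditioning of the basis. They hold because the fitted weights depend stably on $g$, which is a function of only one variable.

**Theorem 3.2 (Unbounded weights).** *For every design,*

$$K_\infty(\mathcal G^{\rm all})\le\sqrt{2+2\log n}+\sqrt{2+4p\log n}.$$

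Both theorems are proved in Appendix C.

## 4 Lower Bounds

### 4.1 Bounded Weights

For fixed $M\ge5$, Theorem 3.1 cannot be improved beyond a constant factor.

**Theorem 4.1 (Matching lower bound).** *Let $\mathcal G$ be any of the three classes, let $p\ge2$ and $M\ge5$, and put $d=d(\mathcal G)$.*

1. *For every $n\ge p$, some design satisfies $K_M(\mathcal G)\ge c\sqrt d$.*
2. *There are a basis and a distribution of $(D,Z)$, with propensity score in $[1/4,1/2]$, such that an i.i.d. design of size $n$ satisfies $K_M(\mathcal G)\ge c\sqrt d$ with probability at least $1-20d\exp(-cn/d^3)$.*

A Gaussian maximum of order $\sqrt p$ requires exponentially many distinct candidates. The BP case therefore needs a one-parameter path of exponential complexity.

**Theorem 4.2 (An exponentially long BP path).** *Let $k\ge1$, $n\ge400k$, and $M\ge5$. There are a design with $p=4k+1$, units $i_1,\dots,i_k$, and a number $a_*$ with the following property. For every $s\in\{-1,1\}^k$, some $\omega\in[500k,1000k]$ satisfies*

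$$s_j\big(a^{g_\omega}_{i_j}-a_*\big)\ge\frac14\qquad(j=1,\dots,k),$$

*and all weight magnitudes of this fit lie in $(1,5)$. In particular, the path $\omega\mapsto a^{g_\omega}$ has length at least $(2^k-1)/2$ in the maximum norm.*

The construction arranges small groups of weights at successive heights. For large $\omega$, each group dominates the loss of the group below it. Its first-order condition depends on the absolute value of the preceding free coordinate, so each group folds the path once. Appendix D proves both theorems.

### 4.2 Unbounded Weights

**Theorem 4.3 (Matching lower bound).** *For every fixed $p\ge6$, there are a basis and a distribution of $(D,Z)$, with propensity score in $[1/4,1/2]$, such that i.i.d. designs satisfy*

$$\liminf_{n\to\infty}\frac{K_\infty(\mathcal G^{\rm all})}{\sqrt{\log n}}\ge\sqrt{p-5}\qquad\text{almost surely.}$$

The preceding designs are specially constructed. Without an upper bound on the weights, divergence also occurs in the simplest ordinary problem.

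**Theorem 4.4 (One covariate).** *Let $Z$ be a bounded scalar with an atomless distribution. Suppose that the propensity score lies in $(0,1)$ and that $\mathbb E[Z\mid D=1]\ne\mathbb E[Z\mid D=0]$. For $\boldsymbol\phi=(D,DZ,1-D,(1-D)Z)$, i.i.d. designs satisfy*

$$\frac{K_\infty(\mathcal G^{\rm all})}{\sqrt{\log n}}\to1\qquad\text{almost surely.}$$

Appendix E contains both proofs.

## 5 Choice of Loss Functions

**Selection without outcomes.** If the loss is chosen from the design alone, its statistic remains standard normal. No correction is needed.

**Selection with outcomes.** The variable $\sup_g|T_g|$ is a $1$-Lipschitz function of $\varepsilon$. By Gaussian concentration, the critical value $K_M(\mathcal G)+\sqrt{2\log(1/\delta)}$ gives coverage at least $1-\delta$ under every rule that selects from $\mathcal G$. Conversely, for $t>0$ and any critical value below $K_M(\mathcal G)-t$, some rule has coverage at most $e^{-t^2/2}$. At a fixed confidence level, Table 1 therefore gives the worst-case order of the critical value needed after loss selection.

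**Consistency.** For bounded $M$ and bounded $\kappa$ or $\Omega$, every selection rule is $\sqrt n$-consistent for $\theta_n$, with no restriction on $p$ beyond feasibility. In contrast, take $p=\Omega=n$ and $M=5$. Each fixed BP estimator has mean squared error at most $25\sigma^2/n$. Yet for large $n$, Theorem 4.1 and (3) give designs on which the expected range of the BP estimates is at least $c\sigma$.

## 6 Conclusion

Exact balancing removes the bias of every fixed loss under a correct outcome model, but it does not make the losses agree. With Gaussian errors, we obtained matching upper and lower bounds on their worst-case disagreement. We have not optimized the dependence on $M$ or the numerical constants. The bounded-weight lower bounds concern specially constructed designs, and the BP construction needs exponents proportional to the number of folds. Theorem 3.1 shows that exponents of this order are necessary.

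## A Related Work

**Equivalence of balancing estimators.** Deville & Särndal (1992) show that regular calibration distances give asymptotically equivalent estimators when calibration starts from known design weights. Newey & Smith (2004) compare fixed divergences at higher order. Chan et al. (2016) prove efficiency for a fixed calibration loss with a growing basis. Bruns-Smith et al. (2025) relate linear balancing weights to OLS. Słoczyński et al. (2025) show that weighting and doubly robust estimators coincide for a given exactly balancing link, and they motivate this by the risk of specification search. We quantify the freedom that remains when the link varies.

**Families of losses.** Besides Kato (2026), Bregman formulations appear in Josey et al. (2021) and Hines & Miles (2025). Ma et al. (2026) use a power family for balancing in regression discontinuity designs.

**Techniques.** Our selection constant follows the simultaneous inference approach of Berk et al. (2013), who obtain worst-case order $\sqrt p$ for variable selection. Here the basis is fixed and only the loss is selected. Our upper bounds for $\mathcal G^{\rm all}$ use familiar properties of monotone single-index classes; see Balabdaoui et al. (2019). Exponentially complex regularization paths are known for support vector machines (Gärtner et al., 2012) and the Lasso (Mairal & Yu, 2012). Repeated folding is also a standard device, used for example by Telgarsky (2016). Theorem 4.2 realizes it by varying the exponent of a smooth loss under fixed constraints.

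## B Preliminaries

### B.1 Known Results

**(F1) Gaussian processes** (Boucheron et al., 2013). Let $A\subset\mathcal B_M$ with $M<\infty$, and let $N(u)$ be its covering number in $\|\cdot\|_n$. Dudley's inequality gives

$$\mathbb E\sup_{a\in A}\frac{|\langle a,\varepsilon\rangle|}{\sqrt n}\le M+C\int_0^M\sqrt{\log N(u)}\,du .$$

If $S$ ranges over the subsets cut by halfspaces from at most $n$ points in $\mathbb R^p$, chaining for VC classes gives $\mathbb E\max_S|\sum_{i\in S}\varepsilon_i|\le C\sqrt{pn}$.

**(F2) Gaussian concentration** (same source). A centered $1$-Lipschitz function of $\varepsilon$ is sub-Gaussian with variance factor one. The maximum of $N$ such variables has expectation at most $\sqrt{2\log N}$.

**(F3) Convex functions** (Bronshtein, 1976). The convex $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$ have log covering number at most $C\delta^{-1/2}$ at radius $\delta$ in the supremum norm.

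**(F4) Monotone cones** (Amelunxen et al., 2014; Robertson et al., 1988). Let $H_m=\sum_{j\le m}1/j$. The projection of a standard Gaussian vector onto $\{v_1\ge\dots\ge v_m\}$ has expected squared norm $H_m$. For $\{v_1\ge\dots\ge v_m\ge0\}$, the value is $H_m/2$. The latter projection consists of the positive parts of the slopes of the least concave majorant of the partial sums. Its $\ell_1$ norm is therefore the largest partial sum, including the empty sum.

**(F5) Poincaré–Miranda theorem** (Kulpa, 1997). A continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $j$, its $j$th component is positive on one of the two faces normal to coordinate $j$ and negative on the other.

### B.2 Basic Lemmas

**Lemma B.1 (Ordering).** *For every generator $g$, there is $\boldsymbol\beta$ such that, within each arm, $a_i^g$ is a nondecreasing function of $u_i:=\boldsymbol\phi(X_i)^\top\boldsymbol\beta$. Conversely, suppose that $a\in\mathcal B_M$, that all $|a_i|>1$, and that $a_i$ is a strictly increasing function of $u_i$ within each arm. Then $a=a^g$ for some generator satisfying (2).*

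*Proof.* First suppose that $g$ is continuously differentiable up to the endpoints of its branches. The constraints are polyhedral, so Lagrange multipliers exist. Then $a_i^g$ minimizes $g(a)-au_i$ over the interval allowed for its arm. This minimizer is unique and nondecreasing in $u_i$.

For general $g$, apply this to $g_m(a):=g(a+\operatorname{sign}(a)/m)$. Uniform convergence on compact sets and uniqueness of the minimizer give $a^{g_m}\to a^g$. Only finitely many weak orderings of the $u_i$ exist, so one of them occurs infinitely often. Its inequalities pass to the limit.

For the converse, interpolate the points $(a_i,u_i)$ on each branch by a strictly increasing piecewise linear function. Take this function as $g'$. ∎

**Lemma B.2 (Stability).** *For $M<\infty$ and generators $g,h$,*

$$\frac1n\sum_i\left\{\frac{g(a_i^g)+g(a_i^h)}2-g\Big(\frac{a_i^g+a_i^h}2\Big)\right\}\le\sup_{1\le|a|\le M}|g(a)-h(a)| .$$

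*Proof.* Write $J_g(a)=\frac1n\sum_i g(a_i)$. The midpoint of $a^g$ and $a^h$ is feasible, so the left-hand side is at most $\{J_g(a^h)-J_g(a^g)\}/2$. Replacing $J_g$ by $J_h$ makes this nonpositive and changes it by at most the right-hand side. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 3.1

We use $|T_g|\le|\langle a^g,\varepsilon\rangle|/\sqrt n$ throughout.

**The bound in $p$.** Let $I$ be the interval allowed for one arm. On that arm,

$$a_i^g=\min I+\int_I\mathbb 1[a_i^g>t]\,dt .$$

By Lemma B.1, each level set is cut out by a halfspace in $\boldsymbol\phi$. Applying (F1) to both arms gives $K_M(\mathcal G^{\rm all})\le CM\sqrt p$. This bound also holds for every subclass.

For the other two bounds, note that the arm totals are fixed. Hence $a^g$ is unchanged if we multiply $g$ by a positive constant or add an affine function on either branch.

**The bound in $\kappa$.** Normalize $g\in\mathcal G_\kappa$ so that $\mu=1$ and $g(\pm1)=g'(\pm1)=0$. The two functions

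$$y\mapsto\frac{g(\pm\{1+(M-1)y\})}{\kappa M^2},\qquad y\in[0,1],$$

belong to the class in (F3). The normalized generators therefore have log covering number at most $CM\sqrt{\kappa/\delta}$ at radius $\delta$.

By strong convexity and Lemma B.2,

$$\|a^g-a^h\|_n^2\le8\sup_{1\le|a|\le M}|g(a)-h(a)| .$$

Thus $\log N(u)\le CM\sqrt\kappa/u$, and (F1) gives $K_M(\mathcal G_\kappa)\le CM\kappa^{1/4}$.

**The bound in $\Omega$.** Put $y=(|a|-1)/(M-1)$. We may replace $g_\omega$ by

$$f_\omega(y):=\frac{y^{1+\omega}-y}{\omega}=\int_0^1y^{1+r\omega}\log y\,dr ,$$

where the integral also covers $\omega=0$. For $0<y\le1$ and $0\le\omega\le\Omega$,

$$|\partial_\omega f_\omega(y)|\le y\log^2y\le1,\qquad f_\omega''(y)=(1+\omega)y^{\omega-1}\ge y^{\Omega-1}.$$

For $0\le y<y'\le1$, restricting the following integral to the middle half of $[y,y']$ gives

$$\frac{f_\omega(y)+f_\omega(y')}2-f_\omega\Big(\frac{y+y'}2\Big)=\frac12\int_y^{y'}\min\{r-y,y'-r\}f_\omega''(r)\,dr\ge\Big(\frac{y'-y}4\Big)^{\Omega+1}.$$

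Since $\Omega+1\ge2$, Lemma B.2 and Jensen's inequality imply

$$\|a^{g_\omega}-a^{g_{\omega'}}\|_n\le4M|\omega-\omega'|^{1/(\Omega+1)} .$$

Hence $N(u)\le1+\Omega(4M/u)^{\Omega+1}$, and (F1) gives $K_M(\mathcal G^{\rm BP}_\Omega)\le CM\sqrt\Omega$. ∎

### C.2 Proof of Theorem 3.2

A collection of $m$ linear forms on $\mathbb R^p$ has at most $\sum_{j\le p}2^j\binom mj\le(2m+1)^p$ sign patterns in $\{-,0,+\}^m$. Taking $m=\binom n2$ shows that the indices $u_i$ have at most $n^{2p}$ weak orderings.

By Lemma B.1, all vectors $\pm a^g$ lie in a union of at most $2n^{2p}$ cones, each a product of two monotone cones. For $a$ in such a cone $\mathcal C$, we have $\langle a,\varepsilon\rangle/\|a\|_2\le\|\Pi_{\mathcal C}\varepsilon\|_2$, where $\Pi_{\mathcal C}$ is the projection. This norm is $1$-Lipschitz in $\varepsilon$. By (F4), its mean is at most $\sqrt{2+2\log n}$. Now apply (F2). ∎

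## D Proofs of Theorems 4.1 and 4.2

We construct an affine family of weights on $5k$ covariate values and then realize it as a balancing problem. For a treated weight $1+x$, write $G(x):=g'(1+x)$. We apply $G$ to vectors coordinatewise.

**Lemma D.1.** *Let $k\ge1$, and let $\mathcal G$ be $\mathcal G_{121k^2}$ or $\{g_\omega:500k\le\omega\le1000k\}$. There is an affine map $x(t)=x^0+Bt$ from $[-1,1]^k$ to $[1/2,3]^{5k}$ with the following properties.*

1. *We have $x^0\in[1,3]^{5k}$, and every column of $B$ sums to zero.*
2. *For each $j$, some coordinate $c_j$ satisfies $x_{c_j}(t)=1+t_j/2$.*
3. *Let $\widetilde x$ be continuous with $\sup_t\|\widetilde x(t)-x(t)\|_\infty\le10^{-5}/k$. For every $s\in\{-1,1\}^k$, there are $g\in\mathcal G$ and $t$ such that $s_jt_j\in[1/2,1]$ for all $j$ and*
$$B^\top G(\widetilde x(t))=0. \tag{4}$$

In both constructions, each $j$ contributes the pair $(1+t_j/2,\ 1-t_j/2)$ and one triple.

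### D.1 Proof of Lemma D.1 for Bounded Curvature Ratio

Put $h=1/(4k)$ and $m_j=2+(4j-2)h$. Let the $j$th triple be

$$(m_j-h,\ m_j,\ m_j+h)+\frac{ht_j}6(1,-2,1).$$

Properties 1 and 2 and the stated range follow directly.

Set $t=s$. The perturbed triples occupy disjoint subintervals of $(2,3)$, and the two gaps within each triple lie in $[0.49h,1.51h]$. All perturbed pairs lie in $(0,2)$.

Let $G$ be continuous and piecewise linear, with slope one outside these gaps. The $j$th pair contributes a number $r_j$ with $|r_j|\le0.51$ to the $j$th equation of (4). Let $\Delta_j^-$ and $\Delta_j^+$ be the increments of $G$ across the lower and upper gaps of the $j$th triple. The equation becomes

$$\frac h6(\Delta_j^+-\Delta_j^-)+r_j=0 .$$

Solve it with the smaller increment equal to $2h$. The larger increment is then at most $2h+3.1/h$. All slopes of $G$ lie between $1$ and

$$\frac{2h+3.1/h}{0.49h}\le121k^2 .$$

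The even generator with $g'(1+x)=G(x)$ belongs to $\mathcal G_{121k^2}$. ∎

### D.2 Proof of Lemma D.1 for BP Losses

**Construction.** Put $Q=500k$ and $\ell_j=2\exp\{50(k-j)/Q\}$, so that $\ell_j\in[2,2e^{0.1}]$. Set

$$t_0=1,\qquad(\eta_1,b_1)=(0.01,\,19.5),\qquad(\eta_j,b_j)=(1,\,15)\quad(j\ge2).$$

The $j$th triple has entries $\ell_j(1+y_{jr}/Q)$ for $r=1,2,3$, where

$$(y_{j1},y_{j2},y_{j3})=(20t_{j-1}-\eta_jt_j,\ \ -20t_{j-1}-\eta_jt_j,\ \ b_j+2\eta_jt_j).$$

These entries lie in $[1.9,2.4]$, and the sum of each triple does not depend on $t$. This gives properties 1 and 2.

Write the triples of $\widetilde x(t)$ in the same form, with $\widetilde y_{jr}$ in place of $y_{jr}$. Then $|\widetilde y_{jr}-y_{jr}|\le0.0025$ and $|\widetilde y_{jr}|\le22$.

**The equations.** Since $B^\top\mathbf 1=0$, we may take $G(x)=x^\omega$ in (4). For $\omega\in[Q,2Q]$, put $E(y)=(1+y/Q)^\omega$. For $-22\le y<y'\le22$,

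$$0.95\,\frac\omega Q(y'-y)\le\log\frac{E(y')}{E(y)}\le\frac{\omega(y'-y)}{Q+y}. \tag{5}$$

In particular, increasing $y$ by at least one multiplies $E(y)$ by at least $2.5$. Also, $E(0)=1$ and $E(22)\le e^{44}$.

After division by $\ell_j^{1+\omega}/Q$, the left-hand side of the $j$th equation in (4) is

$$F_j=\eta_jA_j+R_j,\qquad A_j:=2E(\widetilde y_{j3})-E(\widetilde y_{j1})-E(\widetilde y_{j2}).$$

The remainder $R_j$ comes from triple $j+1$, when $j<k$, and from pair $j$. Because $(\ell_{j+1}/\ell_j)^{1+\omega}\le e^{-50}$ and the entries of the pair lie in $(0,1.6)$,

$$|R_j|\le20e^{-50}e^{44}+\frac Q4(0.8)^\omega<\frac12 .$$

Thus $F_j$ has the sign of $A_j$ whenever $|\eta_jA_j|\ge1$.

**Signs for $j\ge2$.** For all $t$, we have $\widetilde y_{j3}\in[12.9,17.1]$.

- If $|t_{j-1}|=1/2$, then $\widetilde y_{j1},\widetilde y_{j2}\le11.1$. Hence $A_j\ge1.2E(\widetilde y_{j3})\ge1$.
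- If $|t_{j-1}|=1$, then one of $\widetilde y_{j1},\widetilde y_{j2}$ is at least $18.9$. Hence $A_j\le-0.5E(\widetilde y_{j3})\le-1$.

**Signs for $j=1$.** For all $t$, we have $\widetilde y_{11}-\widetilde y_{13}\in[0.465,0.535]$, $E(\widetilde y_{12})\le1$, and $E(\widetilde y_{13})\ge2.5^{19}$.

- If $\omega=Q$, then (5) gives $E(\widetilde y_{11})/E(\widetilde y_{13})\le e^{0.535}<1.8$. Hence $A_1\ge100$.
- If $\omega=2Q$, the same ratio is at least $e^{1.9\times0.465}>2.2$. Hence $A_1\le-100$.

**A common zero.** Fix $t_k=s_k$, and consider $(F_1,\dots,F_k)$ on the box

$$(\omega,t_1,\dots,t_{k-1})\in[Q,2Q]\times\prod_{j<k}s_j[1/2,1].$$

The function $F_1$ has opposite signs on the two faces for $\omega$. For $j\ge2$, the function $F_j$ has opposite signs on the two faces for $t_{j-1}$. By (F5), the functions have a common zero. ∎

### D.3 Realization as a Balancing Problem

Let $Z$ take values in $\{1,\dots,5k\}$. By property 2, $B$ has rank $k$. Let the $4k$ components of $\boldsymbol\varphi(z)$ form a basis of $\ker B^\top$, which contains the constants. Set

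$$\boldsymbol\phi(D,Z)=(D\boldsymbol\varphi(Z),\ 1-D).$$

Give all $n_0$ controls the weight $-n/n_0$. For treated weights $1+x_i$, balance is equivalent to

$$\sum_{D_i=1}x_i\boldsymbol\varphi(Z_i)=\sum_{D_i=0}\boldsymbol\varphi(Z_i). \tag{6}$$

Equation (4) says that $G(\widetilde x(t))$ lies in the span of $\boldsymbol\varphi$. It therefore implies (2) for the treated units. The coefficient of $1-D$ gives (2) for the controls.

Put $\Sigma=\sum_zx_z^0\in[5k,15k]$ and $q=1/(5k+\Sigma)\ge1/(20k)$.

**Random designs.** Let $P(D=1,Z=z)=q$ and $P(D=0,Z=z)=qx_z^0$. The propensity score is $1/(1+x_z^0)\in[1/4,1/2]$.

Let $N_{dz}$ be the cell counts. By Chernoff's inequality, all counts have relative error at most $\delta=10^{-6}/k$, except with probability at most $20k\exp(-cn/k^3)$. On this event, define

$$\widetilde x_z(t):=\frac{N_{0z}+nq(Bt)_z}{N_{1z}} .$$

These values satisfy (6), and $\|\widetilde x(t)-x(t)\|_\infty\le6\delta/(1-\delta)\le10^{-5}/k$.

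For every $s$, Lemma D.1 now supplies a fit $a^s$ with magnitudes in $(1,5)$. On treated units in cell $c_j$, it satisfies $s_j(a_i^s-a_*)\ge1/5$ with $a_*=2$.

**Fixed designs.** Let $n\ge400k$. Put $r=\lfloor nq\rfloor\ge20$ treated units in each cell. Put the remaining $n_0=n-5kr$ units, as controls, at a new covariate value $*$ with

$$\boldsymbol\varphi(*)=\frac1\Sigma\sum_zx_z^0\boldsymbol\varphi(z).$$

This extension keeps the constants in the span. Let $\lambda=n_0/(r\Sigma)$. Then $1\le\lambda\le1+2/r\le1.1$, and the treated weights $1+\lambda x_z(t)$ satisfy (6).

Apply Lemma D.1 with $\widetilde x=x$, and replace $G$ by $G(\cdot/\lambda)$. This preserves the curvature ratio. For BP losses, the same $\omega$ works by homogeneity.

We again obtain fits $a^s$ with magnitudes in $(1,5)$. On treated units in cell $c_j$, they satisfy $s_j(a_i^s-a_*)\ge1/4$ with $a_*=1+\lambda$. Any two of these $2^k$ fits are at least $1/2$ apart in the maximum norm. This proves Theorem 4.2.

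### D.4 Completion of the Proof of Theorem 4.1

In either design, each cell $c_j$ has at least $n/(40k)$ treated units. Let $\zeta_j$ be the sum of their errors $\varepsilon_i$, and choose $s_j=\operatorname{sign}(\zeta_j)$. All other errors have mean zero and are independent of $s$. Also, $\mathbb E[a_*\zeta_j]=0$. Therefore

$$\mathbb E\langle a^s,\varepsilon\rangle\ge\frac15\sum_{j=1}^k\mathbb E|\zeta_j|\ge c\sqrt{kn}.$$

Since $\|a^s\|_2\le5\sqrt n$, we obtain $K_M(\mathcal G)\ge c\sqrt k$.

Take the largest integer $k$ with $4k+1\le p$, subject to the following additional conditions.

- For $\mathcal G_\kappa$, require $121k^2\le\kappa$.
- For $\mathcal G^{\rm BP}_\Omega$, require $1000k\le\Omega$.
- For fixed designs, require $400k\le n$.

Either construction can be used for $\mathcal G^{\rm all}$. If $k\ge1$, then $cd\le k\le d$, where we use $p\le n$ for fixed designs. Both claims follow.

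If $k=0$, then $d\le C$. Use the basis $(D,1-D)$ with nearly equal arms, or with propensity score $1/2$ in the random case. The set $\mathcal B_5$ is nonempty, with probability at least $1-2e^{-cn}$ in the random case. Any single generator then gives $K_M(\mathcal G)\ge\sqrt{2/\pi}$. ∎

## E Proofs for Unbounded Weights

We condition on a design sequence for which the laws of large numbers below hold. Almost every sequence has this property. Stochastic orders refer to $\varepsilon$.

### E.1 Proof of Theorem 4.3

Let $k=\lfloor(p-4)/2\rfloor$ and $J=2k+2$. With probability $1/2$, draw $Z$ uniformly from $I=[0,1]$. Otherwise, draw it uniformly from $J$ additional points $z_1,\dots,z_J$. Set the odds of control to $3$ on $I$ and to $1+j/(J+1)$ at $z_j$.

Use $\boldsymbol\phi=(D\boldsymbol\varphi,1-D)$, where $\boldsymbol\varphi$ consists of

$$\mathbb 1_I,\qquad1-\mathbb 1_I,\qquad\varphi_0=\sum_{j=1}^Jj\,\mathbb 1_{\{z_j\}},\qquad\varphi_j=\mathbb 1_{\{z_j\}}+\eta z^j\mathbb 1_I\quad(1\le j\le2k).$$

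Here $\eta>0$ will depend only on $k$. The basis has $2k+4\le p$ components.

**Weights.** Let $S$ contain the $k$ treated units in $I$ with the largest errors. Put $P(z)=-\prod_{i\in S}(z-Z_i)^2$, which lies in $[-1,0]$ on $I$. Give treated units in $I$ the weights $1+x_i$, where

$$x_i=\frac52+\frac{P(Z_i)}4+\Lambda\mathbb 1[i\in S].$$

Choose $\Lambda$ so that (6) holds for $\mathbb 1_I$. The fractions of the sample that are treated and control units in $I$ tend to $1/8$ and $3/8$. Hence $\Lambda\ge cn/k$ for large $n$.

The other $J$ components of $\boldsymbol\varphi$ form an invertible matrix on $z_1,\dots,z_J$. Their balance equations therefore determine a common treated weight $1+x(z_j)$ at each point. The net contribution of $I$ to each equation is at most $\eta n$ in absolute value. Thus

$$x(z_j)=1+\frac j{J+1}+O(\eta)+o(1),$$

uniformly in $S$, with constants depending only on $k$. For sufficiently small $\eta$ and all large $n$, we have $1<x(z_1)<\dots<x(z_J)<2$. Give every control the weight $-n/n_0$.

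**Generator.** Write $P(z)=P(0)+\sum_{j=1}^{2k}P_jz^j$, and consider the index

$$u=\varphi_0+\delta\sum_{j=1}^{2k}P_j\varphi_j+A\mathbb 1_I .$$

For small $\delta>0$, it increases along $z_1,\dots,z_J$. For large $A$, its values on $I$ exceed all those values. On $I$, it is an increasing affine function of $P$. Almost surely, $P$ vanishes at no sampled unit outside $S$. The treated weights are therefore a strictly increasing function of $u$, and Lemma B.1 supplies a generator $g$.

**Statistic.** The weight vector equals $\Lambda\mathbb 1_S$ plus a vector with bounded entries. Each of the $k$ selected errors is $\sqrt{2\log n}\,\{1+o_p(1)\}$. Hence

$$T_g=\frac{\Lambda\sum_{i\in S}\varepsilon_i+O_p(n)}{\Lambda\sqrt k+O(\sqrt n)}=\sqrt{2k\log n}\,\{1+o_p(1)\}.$$

Since $2k\ge p-5$, Fatou's lemma completes the proof. ∎

### E.2 Proof of Theorem 4.4

Put $w_i=|a_i|$ and $\varepsilon_i'=(2D_i-1)\varepsilon_i$, so that $\langle a,\varepsilon\rangle=\langle w,\varepsilon'\rangle$.

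**Upper bound.** By Lemma B.1, $w$ is nonnegative and monotone in $Z$ within each arm. It therefore lies in one of four cones, according to the two directions of monotonicity. By (F4), the projection of $\pm\varepsilon'$ onto each cone has expected squared norm $\log n+O(1)$. By (F2),

$$K_\infty(\mathcal G^{\rm all})\le\sqrt{\log n}+O(1).$$

**Lower bound.** The two conditional distributions of $Z$ have the same bounded support and no atoms. The control mean therefore lies in the interior of the convex hull of the treated support. It follows that the strictly convex function

$$L(b)=\mathbb E[De^{b_0+b_1Z}]-\mathbb E[(1-D)(b_0+b_1Z)]$$

has a unique minimizer. Its slope $b_1$ is nonzero because the two means differ. The same holds with the arms exchanged.

Let $v$ be the projection of $\varepsilon'$ onto the cone whose two directions agree with these slopes. By (F2) and (F4),

$$\|v\|_2=\sqrt{\log n}+O_p(1),\qquad\|v\|_1=O_p(\sqrt n),\qquad\langle v,\varepsilon'\rangle=\|v\|_2^2 .$$

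Set $\lambda=\sqrt n/(\log n)^{1/4}$. In each arm, we seek weights

$$w_i=1+\lambda v_i+\exp(\widehat b_0+\widehat b_1Z_i).$$

For the treated arm, balance is the first-order condition for minimizing

$$\frac1n\sum_{D_i=1}e^{b_0+b_1Z_i}-\frac1n\sum_{D_i=0}(b_0+b_1Z_i)+\frac\lambda n\sum_{D_i=1}v_i(b_0+b_1Z_i).$$

Since $\lambda\|v\|_1/n=o_p(1)$, this convex function converges locally uniformly in probability to $L$. A minimizer $\widehat b$ therefore exists with probability tending to one and converges to that of $L$. The control arm is identical.

With probability tending to one, the resulting magnitudes exceed one and are strictly monotone in $Z$ within each arm. Lemma B.1 shows that the signed weights equal $a^g$ for some generator $g$.

The remainder $r=w-\lambda v$ satisfies $\|r\|_\infty=O_p(1)$ and is monotone within each arm. Hence $\|r\|_2=O_p(\sqrt n)$, and summation by parts gives $\langle r,\varepsilon'\rangle=O_p(\sqrt n)$. Consequently,

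$$T_g=\frac{\lambda\|v\|_2^2+O_p(\sqrt n)}{\lambda\|v\|_2+O_p(\sqrt n)}=\sqrt{\log n}\,\{1+o_p(1)\}.$$

Fatou's lemma gives the matching lower bound. ∎
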